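\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\sfifo}{\textsc{SampledFIFO}}
\newcommand{\price}{\textsc{Price}}
\newcommand{\compact}{\textsc{Compact}}

\begin{document}

\title{The Slack Threshold in Randomized Bounded Delay Scheduling with Packet Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A video frame that is split into packets is useful only if all of them meet their deadlines. We consider a unit-rate link where every frame has $k$ packets, every packet may wait $d$ slots, at most $b$ packets arrive in a slot, and every frame could be delivered if it were alone. The goal is to maximize the number of complete frames. Markovitch and Scalosub showed that deterministic online algorithms can be forced to lose a factor of $\Omega(b^{k-1})$. They asked what randomization can achieve, and how the ratio $d/k$ affects performance.

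We determine the randomized competitive ratio against an oblivious adversary, up to an absolute constant factor, whenever $k\le d$ or $b\ge(d+1)^4$. In the latter range the ratio has a threshold at $d=k$. For fixed $\varepsilon>0$ it is $\Theta(\sqrt b)$ if $d\ge(1+\varepsilon)k$, $\Theta(\sqrt b\log k)$ if $d=k$, and $\Theta(k\sqrt b)$ if $d\le(1-\varepsilon)k$, and one formula describes the whole transition. Slack just below the frame size is therefore no better, up to a constant, than no slack at all. Our upper bound holds for all parameters and is attained by a FIFO queue. The case $d=0$ gives the tight randomized bound for online set packing, for every set size and load.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Real-time video is produced in frames, but it is forwarded in packets. A congested link that drops one packet of a frame wastes the capacity it has spent on the others. The link can absorb a burst by delaying packets, but only for as long as the application tolerates. A designer therefore needs to know how much delay tolerance, or \emph{slack}, is required before frames of a given size can be handled well.

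Markovitch and Scalosub~\cite{ms} formulated this as an online problem with frame size $k$, slack $d\ge k$ and burst size $b$. For $b\ge 2d$ they found the deterministic competitive ratio to be $\Theta(b^{k-1})$. This is exponential in the frame size, and it does not depend on the slack. In their simulations, on the other hand, performance was governed by $d/k$. They left open both the role of this ratio and the power of randomized algorithms.

We show that these two questions have a common answer in the worst case. Randomization removes the exponential dependence on $k$, and the loss that remains depends sharply on whether a frame fits within the slack.

\subsection{System Model}
\label{sec:model}

Time is slotted, and $k\ge2$, $b\ge2$ and $d\ge0$ are integers known to the algorithm. The input is a finite set of frames with $k$ packets each. At most $b$ packets arrive in a slot, and each identifies its frame. The packets of a frame are numbered in order of arrival, and may arrive together or far apart. After the arrivals of a slot, the link sends at most one packet. A packet that arrives in slot $t$ must be sent in one of the
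\[
c=d+1
\]
slots $t,\dots,t+d$. A frame \emph{succeeds} if all of its packets are sent, and the \emph{goodput} is the number of successful frames.

We assume that every frame could be delivered in the absence of other traffic. This is automatic when $k\le d$, and then our model is the $d$-uniform model of~\cite{ms}. When $d=0$ it says that a frame has at most one packet in each slot.

A randomized online algorithm is $\rho$-competitive if, on every input fixed in advance, its expected goodput is at least $1/\rho$ times the optimal goodput. Let $R(k,d,b)$ be the infimum of the achievable values of $\rho$. We write $x^+=\max\{x,0\}$. Logarithms are binary, and hidden constants are absolute unless a fixed $\varepsilon$ is mentioned.

\subsection{Our Contribution}
\label{sec:contribution}

Define
\[
\delta=(k-d)^+,\quad
\Lambda=\log\Bigl(2+\min\Bigl\{b,\frac{k}{1+(d-k)^+}\Bigr\}\Bigr).
\]

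\begin{theorem}
\label{thm:main}
For all $k,b\ge2$ and $d\ge0$,
\[
R(k,d,b)=O\Bigl(\sqrt b\,\bigl(\Lambda+\sqrt\delta+\sqrt{\delta^3/k}\,\bigr)\Bigr).
\]
If $k\le d$, or if $b\ge(d+1)^4$, this bound is tight up to an absolute constant factor.
\end{theorem}

In the range $k\le d$ studied in~\cite{ms}, the ratio is thus $\Theta(\Lambda\sqrt b)$ for every choice of parameters. It never exceeds $O(\sqrt b\log b)$ there, however large the frames are. Table~\ref{tab:ratio} shows the transition for large bursts.

\begin{table}[t]
\caption{The randomized ratio for $b\ge(d+1)^4$ and fixed $\varepsilon>0$}
\label{tab:ratio}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Slack & Order of $R(k,d,b)$\\
\hline
$d\ge(1+\varepsilon)k$ & $\sqrt b$\\
$d\ge k$ & $\sqrt b\,\log\bigl(2+k/(d-k+1)\bigr)$\\
$0\le k-d\le\sqrt k$ & $\sqrt b\,\bigl(\log k+\sqrt{k-d}\bigr)$\\
$k-d\ge\sqrt k$ & $\sqrt{b(k-d)^3/k}$\\
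$d\le(1-\varepsilon)k$ & $k\sqrt b$\\
\hline
\end{tabular}
\end{table}

The threshold is caused by frames that nearly fill the queue on their own. Such a frame is ruined by a few stray packets of other frames. If $k\le d$, a frame that sends many stray packets must leave as much room in its own large burst. Conflicts then occur only between frames of different scales, and $\Lambda$ counts the scales. If $k>d$, a frame can fill the queue and still have about $\delta$ packets with which to ruin others.

Theorem~\ref{thm:main} also holds for a FIFO buffer of size $d+1$. For $d=0$ it shows that the ratio of online set packing is $\Theta(k\sqrt b)$ for all $k,b\ge2$. Both consequences appear in Section~\ref{sec:further}.

\subsection{Previous Work}
\label{sec:previous}

Kesselman, Patt-Shamir and Scalosub~\cite{kps} introduced competitive buffer management with packet dependencies, and showed that the ratio is unbounded for unrestricted arrivals. For order-respecting arrivals and buffers of size at least $2k$, the ratio is $\Theta(k)$~\cite{kkm}. Je\.z, Mansour and Patt-Shamir~\cite{jmp} studied frame deadlines with roughly periodic arrivals. We assume neither order nor periodicity.

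The closest randomized result is due to Emek et al.~\cite{emek}. Their online set packing problem, with unit weights and capacities, is the case $d=0$. They gave a $k\sqrt b$-competitive algorithm, and a family of instances on which this is optimal up to a polylogarithmic factor. Mansour, Patt-Shamir and Rawitz~\cite{mpr} added redundancy, and analyzed buffers under a fixed burst size. Fraigniaud et al.~\cite{fhprr} treated packing programs whose constraints arrive online, with a ratio linear in the largest column sum, which corresponds to $k$.

We use several ideas from earlier work. Random choices at the level of frames come from~\cite{emek}. So does the general shape of our lower bounds, which first hide a good solution and then overload the remaining frames. Hiding a solution by joining components in random orientations is familiar from online graph problems~\cite{vish,bfl}. Sampling items and then discarding the largest ones in a violated constraint is an offline rounding technique~\cite{bkns,cqt}. Our pricing rule is a local-ratio argument~\cite{be}, and a related threshold rule is used for online covering in~\cite{fhprr}.

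\section{The Offline Settings}
\label{sec:offline}

We need only the standard description of feasible traffic, which also underlies the offline equivalence between deadlines and FIFO buffers in~\cite{ms}. An \emph{interval} is a finite nonempty set of consecutive slots.

\begin{lemma}
\label{lem:feasible}
A set of packets can be delivered if and only if at most $|I|+d$ of them arrive in each interval $I$. In that case a FIFO queue with room for $c$ packets delivers it.
\end{lemma}

\begin{IEEEproof}
The packets that arrive in $I$ must be sent within $|I|+d$ slots. Conversely, suppose that a FIFO queue holds more than $c$ packets after the arrivals of slot $t$. Let $I=[t_1,t]$, where $t_1\le t$ is the last slot that began with an empty queue. A packet was sent in every slot of $I$ before $t$, so at least $|I|+c$ packets arrived in $I$. If this never happens, every packet waits at most $d$ slots.
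\end{IEEEproof}

Let $a_f(I)$ be the number of packets of frame $f$ that arrive in $I$. The \emph{margin} of $f$ is
\[
s(f)=\min_I\bigl(|I|+d-a_f(I)\bigr).
\]
Since $f$ is feasible on its own and $|I|\ge a_f(I)/b$,
\begin{equation}
\label{eq:margin}
(d-k+k/b)^+\le s(f)\le d .
\end{equation}

\section{The Online Settings}
\label{sec:online}

We prove the lower bounds first, and then build an algorithm that matches them. Both parts use the quantity
\[
\Phi=b\,(1+\delta^2/k).
\]

\subsection{Lower Bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:lower-fit}
If $k\le d$, then $R(k,d,b)=\Omega(\Lambda\sqrt b)$.
\end{theorem}

\begin{theorem}
\label{thm:lower-excess}
If $k>d$ and $b\ge c^4$, then $R(k,d,b)=\Omega(\sqrt{\delta\Phi})$.
\end{theorem}

Together these give the lower bound of Theorem~\ref{thm:main}. Only the term $\Lambda\sqrt b$ for $k>d$ needs comment. Here $\Lambda\le\log(2+\min\{b,d\})+O(\sqrt\delta)$. If $d\ge2$, then $R(k,d,b)\ge R(d,d,b)$, because frames can be padded with isolated packets. If $d<2$, then $\Lambda=O(\sqrt\delta)$.

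By Yao's principle~\cite{yao}, it suffices to compare the expected optimum with the expected goodput of a fixed deterministic algorithm on a random input. Our inputs can be arbitrarily large, so additive terms of order $c$ are negligible.

Each input consists of \emph{episodes} separated by $c$ empty slots, so feasibility can be checked one episode at a time. Between episodes, a frame is \emph{alive} if the algorithm has sent all of its packets so far. After some episodes we declare a feasible set of frames to be \emph{good}. The other frames are eliminated by Lemma~\ref{lem:eliminate} below. Finally, all remaining packets arrive one per episode.

A \emph{tight episode of length $w$} involves a center and at most $w$ leaves, which are disjoint sets of frames. Each center frame releases $d+w$ packets, spread as evenly as possible over $w$ consecutive slots. Each leaf is assigned its own slot among these, in which each of its frames releases one packet. Lemma~\ref{lem:feasible} gives the following facts.
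\begin{itemize}
\item One center frame alone is feasible, since it has a packet in each of the $w$ slots. One frame from each leaf is also feasible.
\item A center frame together with any other participating frame is infeasible.
\end{itemize}
If each set has at most $n$ frames, the burst size is at most $n(\ceil{d/w}+2)$. Put
\[
\Psi(w)=(w+1)\floor{b/(\ceil{d/w}+2)}.
\]

\begin{lemma}
\label{lem:eliminate}
Consider any $M$ frames. Using one more packet from each, one can ensure that at most $M/b+c$ of them succeed. If $\Psi(w)>0$, then using at most $d+2w$ more packets from each, one can ensure that at most $M/\Psi(w)+1$ succeed.
\end{lemma}

\begin{IEEEproof}
For the first claim, release the packets in $\ceil{M/b}$ consecutive slots. For the second, split the frames into groups of $\Psi(w)$, and each group into $w+1$ equal sets. The last group may be incomplete. Make each set the center of one tight episode, with the other sets of its group as leaves. No two frames of a group can both succeed.
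\end{IEEEproof}

\begin{lemma}
\label{lem:basic}
For all parameters, $R(k,d,b)=\Omega(\sqrt b)$.
\end{lemma}

\begin{IEEEproof}
In each of $n$ consecutive slots, release the first packets of $L=\floor{\sqrt b}$ new frames. Then choose one good frame from each slot uniformly at random. The optimum is at least $n$. The expected goodput of the algorithm is at most $(n+d)/L+nL/b+c$.
\end{IEEEproof}

The next lemma produces conflicts that look random when they appear, although they always form a bipartite graph. Fix a finite set $P$ of \emph{roles} and a finite sequence of \emph{steps}. Each step names a center role and a list of other roles, possibly with repetitions. The roles may be drawn at random, but the lengths of the lists are fixed. The vertices are $P\times[N]$, so each role has $N$ vertices.

\begin{lemma}
\label{lem:lift}
For every $\eta>0$ there is an $N_0$ such that, for every multiple $N$ of $N_0$, one can draw $N$ stars in each step with the following properties.
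\begin{enumerate}
\item Each vertex of the center role is the center of one star. For each position in the list, each vertex of the role in that position is the corresponding leaf of exactly one star. The vertices of a star are distinct.
\item Condition on the earlier steps and on the roles of this step. The leaves of the star at any given center are within total variation distance $\eta$ of independent uniform vertices of their roles.
\item At the end, the vertices have a red--blue coloring that splits every role evenly and gives each center a different color from all of its leaves.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We maintain a partition of the vertices into colored blocks of equal size. A block contains equally many vertices for each pair of a role and a color. Every star drawn so far lies in one block and is properly colored. Initially there are $N/2$ blocks, each with one vertex for each such pair.

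Consider a step with $K$ leaves. Arrange the blocks uniformly at random into cycles of length $K+1$. Swap the two colors of each block independently with probability $1/2$. For each block $B$ and each $j\le K$, let $B_j$ be the $j$th block after $B$ on its cycle. Match the vertices of the center role in $B$ to the vertices of the $j$th leaf role in $B_j$, by an independent uniformly random bijection that joins opposite colors. This defines the stars. Then merge the blocks of each cycle. The invariant is preserved, and properties 1 and 3 follow.

Fix a center in $B$. Given the arrangement and the swap of $B$, its $j$th leaf is uniform among the vertices of that role in $B_j$, independently over $j$. The blocks $B_1,\dots,B_K$ are uniformly random distinct blocks other than $B$. If there are $M$ blocks, their distribution is within distance $(K+1)^2/M$ of independent uniform blocks. It suffices to take $N_0/2$ to be a large multiple of the product of all the numbers $K+1$.
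\end{IEEEproof}

In both applications, each vertex is a set of frames and each star is one episode. A vertex is alive if it contains an alive frame. We write $y_v$ for the fraction of the vertices of role $v$ that are currently alive. These fractions never increase.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower-fit}]
Let $e_0=\max\{d-k+1,\ceil{2d/\sqrt b}\}$ and $e_j=16^je_0$. By Lemma~\ref{lem:basic}, we may assume that $x=\min\{b,k/(d-k+1)\}$ exceeds a large constant. Let $h$ be the largest integer with $8h^4e_h\le d$. Since
\[
d/e_0\ge\min\{d/(d-k+1),\sqrt b/4,d/2\}\ge\sqrt x/4,
\]
we have $h\ge2$ and $h=\Omega(\Lambda)$. Also $16^h\le\sqrt b$. Set $q=h^3$ and $L=\floor{\sqrt b/h}\ge1$.

\emph{The input.} There are $h$ generations of $2hq$ roles each, and every vertex consists of $L$ frames. There are $2h-1$ phases. In phase $\tau$, generation $g$ occupies \emph{level} $\tau-g+1$ if this number lies in $[1,h]$, and is idle otherwise. A role is \emph{unused} until it has been a center role.

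A phase visits the occupied levels $j$ in increasing order and performs $q$ steps for each. In a step of level $j$, the center role is uniform among the unused roles of level $j$, of which there are always more than $hq$. The leaf list contains every other unused role of each occupied level $i\ge j$, repeated $4^{i-j}$ times. Apply Lemma~\ref{lem:lift} with $\eta=1/(2q)$.

In the episode of a star of level $j$, every center frame releases $d-2qe_j$ packets and every leaf frame releases $e_j$ packets. The star has at most $3hq4^{h-j}$ leaves, so one frame from each leaf contributes at most $3hqe_h\le d$ packets in all. The whole episode has at most $2dL\le be_0$ packets. We release them within $e_0$ slots, at most $b$ per slot.

While it is at level $i$, a frame releases at most $\sum_{j\le i}q4^{i-j}e_j\le\frac43qe_i$ packets as a leaf. Over levels $1,\dots,i$ this adds up to less than $\frac32qe_i$. A frame that becomes a center at level $j$ thus releases at most $d-qe_j/2$ packets, and any other frame releases at most $\frac32qe_h$. Both numbers are at most $d-e_0\le k-1$, so a packet is left for elimination.

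After the last phase, choose a uniformly random good frame in each red vertex of each used role. This gives $h^5N/2$ good frames. They are feasible, because an episode contains either a single good frame, in its center, or at most one good frame in each leaf and none in the center.

\emph{The surviving centers.} At most $d+e_0$ packets of an episode can be sent. Hence at most one center frame survives it. If one does, at most $2q$ leaves are alive afterwards. We claim that in each phase the expected number of centers that survive their episodes is $O(h^2N)$.

At the start of a step of level $j$, before its center role is drawn, let
\[
\mu=\sum_{i\ge j}4^{i-j}\sum_{v\text{ unused at level }i}y_v .
\]
Call the step \emph{dense} if $\mu\ge16q$. Call one of its stars \emph{full} if at least $\mu/4$ of its leaves are alive at the start of the step. With independent uniform leaves, the number of alive leaves would have mean at least $\mu-1\ge\mu/2$ and variance at most its mean. By Chebyshev's inequality, a star of a dense step fails to be full with probability at most $8/\mu+\eta\le1/q$. Such stars contribute at most $hN$ in expectation to the phase.

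Suppose that the centers of $\theta N$ full stars survive a dense step. Each of these stars loses at least $\mu/4-2q\ge\mu/8$ leaves during the step. A vertex at level $i$ is a leaf of $4^{i-j}$ stars, so $\mu$ falls to at most $(1-\theta/8)\mu$. During the $q$ steps of level $j$, the value of $\mu$ starts at no more than $hq4^h$ and never increases. The sum of $\theta$ over the dense steps of this level is therefore at most $1+8\ln(h4^h)=O(h)$. Full stars thus contribute $O(h^2N)$ to the phase.

Now condition on the history up to the first step of the phase that is not dense, if there is one, and let $j$ be its level. From then on, the fractions $y_v$ of the unused roles of each level $i\ge j$ sum to at most $16q4^{j-i}$. The center role of a step of level $i$ is uniform among more than $hq$ roles, so its expected alive fraction is at most $16\cdot4^{j-i}/h$. This step and the rest of the phase contribute $O(qN/h)=O(h^2N)$. The claim follows.

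In expectation, $O(h^3N)$ frames of used roles are alive after the last phase. Each is good with probability at most $1/L$. There are $2h^5NL$ frames in all, so by Lemma~\ref{lem:eliminate} the expected goodput is at most
\[
O(h^3N/L)+2h^5NL/b+c=O(h^4N/\sqrt b)+c .
\]
The ratio is $\Omega(h\sqrt b)$.
\end{IEEEproof}

When $k>d$ the adversary has another tool. A frame can release one packet, and then $c$ packets in the next slot. It survives only if the single packet is sent at once, before the algorithm knows that the burst is coming. The difficulty is to reuse the same frames as decoys many times while keeping a large feasible solution. The following lemma does this.

\begin{lemma}
\label{lem:leaders}
Let $r,\ell,L$ be positive integers with $r\le d$, $(r+1)(L+r\ell)\le b$ and $(r+1)\ell c\le b$. Let $n$ be a multiple of $(2r)!$. There is a random input prefix on $n(L+r\ell)$ frames that selects $nr\ell$ \emph{leaders} and divides them into $nr/(r+1)$ equal \emph{bundles}, and a random set of \emph{marked} leaders, with the following properties.
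\begin{enumerate}
\item A leader releases at most $r+c$ packets, and any other frame releases $r$.
\item Each bundle contains at most one alive frame, and it contains one with probability at most $\ell/L$.
\item The marked frames are feasible, and each bundle contains at most one. Given the prefix, each leader is marked with probability $1/(2r\ell)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Form $n$ pools of $L+r\ell$ frames. Assign to each pool a permutation $\pi$ of $[2r]$, using all permutations equally often. There are $r$ rounds. In round $j$, divide the pools into groups of $r+1$, so that the permutations in a group are the cyclic shifts of one another on the positions $j,r+1,\dots,2r$. The pools of a group have distinct values $\pi(j)$ and share the set
\[
B=\{\pi(j),\pi(r+1),\dots,\pi(2r)\}.
\]

Each group has one episode of two slots. In the first slot, every frame of its pools that is not yet a leader releases one packet. Then $\ell$ of these frames are drawn uniformly from each pool. They become leaders with label $\pi(j)$, and each releases $c$ packets in the second slot. The leaders of the episode form a bundle. The burst bound and property 1 hold, and every frame is feasible on its own.

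A leader has $c+1$ packets in this episode, and $c+1$ slots are available. It survives only if its first packet is sent in the first slot. That slot is used before the leaders are drawn, which proves property 2.

After all rounds, draw $\chi\in[2r]$ uniformly. In each bundle that has leaders with label $\chi$, mark one of these $\ell$ leaders uniformly. It remains to check feasibility. Consider an episode of round $j$ with set $B$. A marked frame that takes part in it belongs to a pool with $\pi(i)=\chi$, where $j\le i\le r$ and $i$ is the round in which the frame becomes a leader. If $\chi\in B$, then $i=j$. The frame then belongs to this episode's bundle, so it is the only marked participant. If $\chi\notin B$, then $i>j$, and the frame releases just one packet here. A pool contains at most one marked frame, so there are at most $r+1\le c$ such packets.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower-excess}]
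\emph{Case 1: $k<128c$.} By Lemma~\ref{lem:basic}, we may assume that $\delta\ge4$ and that $d$ exceeds a large constant. Put
\[
w=\floor{\delta/4},\quad r=\min\{w,d\},\quad L=\bigl\lceil\sqrt{\Phi/r}\,\bigr\rceil .
\]
Then $r=\Theta(\delta)$ and $\max\{b,\Psi(w)\}=\Theta(\Phi)$. Since $r\le\Phi=O(bc)$ and $c^2\le\sqrt b$,
\begin{equation}
\label{eq:rl}
rL=\Theta(\sqrt{\delta\Phi})=O(c\sqrt b)=O(b/c).
\end{equation}
Lemma~\ref{lem:leaders} therefore applies with $\ell=1$. Let the marked frames be good. Their expected number is $n/2$.

Frames that are not leaders have at least $d+2w$ packets left, and we eliminate them by the better of the two methods of Lemma~\ref{lem:eliminate}. Unmarked leaders have at least one packet left, and we use the first method for them. The expected goodput is at most
\[
\frac{n}{2rL}+O\Bigl(\frac{nL}{\Phi}\Bigr)+\frac{nr}{b}+O(c).
\]
By~\eqref{eq:rl} this is $O(n/(rL))+O(c)$, and the ratio is $\Omega(\sqrt{\delta\Phi})$.

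\emph{Case 2: $k\ge128c$.} We must prove a bound of $\Omega(k\sqrt b)$. Let $m$ and $q_0$ be the powers of two with $k/64<m\le k/32$ and $c<q_0\le2c$. Then $q_0\le m$.

We first create $mN$ bundles, where $N$ is large and suitably divisible. If $d\ge1$, use Lemma~\ref{lem:leaders} with $r=d$, $\ell=\floor{\sqrt b/c}$ and $L=d\ell$. Its hypotheses follow from $b\ge c^4$. If $d=0$, let each bundle consist of $\floor{\sqrt b}$ new frames, one of which is marked uniformly at random. In both cases:
\begin{itemize}
\item there are $O(mN\sqrt b)$ frames, and at most $\sqrt b$ in a bundle;
\item given the prefix, each frame is marked with probability $O(1/\sqrt b)$, and each bundle has a marked frame with probability at least $1/2$;
\item the expected number of alive bundles is at most $4mN/q_0$.
\end{itemize}

Use the bundles as the vertices of $m$ roles. A \emph{pass of size $q$} divides the roles into groups of $q$. It has one step for each role, with that role as center and the other roles of its group as leaves. Each star is a tight episode of length $q-1$. Perform two passes of each size $q_0,2q_0,\dots,m$ in this order. Draw the stars by Lemma~\ref{lem:lift} with $\eta=0.4/m$, independently of the prefix and the marks.

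The burst size is at most $3\sqrt b\le b$ if $d\ge1$, and at most $2\floor{\sqrt b}\le b$ if $d=0$. A pass uses at most $3q$ packets of a frame, so all passes together use at most $12m$.

Fix a group in a pass. Let $Y$ and $Z$ be the sums of its fractions $y_v$ before and after the pass. The stars of a step are disjoint, and a star with an alive center and an alive leaf loses a vertex. Given the past, the step with center $v$ therefore kills at least
\[
N\Bigl(y_v\bigl(1-e^{-\sum_{u\ne v}y_u}\bigr)-\eta\Bigr)
\]
vertices in expectation, where $u$ ranges over the group. Replacing the fractions by their values at the end of the pass can only decrease this expression. Summing over $v$ gives
\begin{align*}
\E[Y-Z]&\ge\E\bigl[Z(1-e^{-(Z-1)^+})\bigr]-q\eta\\
&\ge0.6\,(\E Z-2)-0.4 ,
\end{align*}
so $\E Z\le\frac58\E Y+1$.

Let $SN$ be the expected number of alive bundles. A pass of size $q$ takes $S$ to at most $\frac58S+m/q$. If $S\le16m/q$ before the two passes of size $q$, then afterwards $S\le(\frac{25}4+\frac{13}8)m/q\le8m/q$. By induction, $S\le8$ at the end. Every bundle has been a center, so it contains at most one alive frame.

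Let the marked frames of the red bundles be good. They are feasible, and their expected number is at least $mN/4$. Eliminate all other frames with $w=m$. This is possible because $2c+12m+d+2m\le k$, and it has $\Psi(m)=\Omega(mb)$. The expected goodput is $O(N/\sqrt b)+1$, and the ratio is $\Omega(m\sqrt b)=\Omega(k\sqrt b)$.
\end{IEEEproof}

\subsection{The Sampled FIFO Algorithm}
\label{sec:sampled}

Fix an input with $W$ frames. Our algorithms have two stages. The first is a deterministic online \emph{filter}, which sees all arrivals and may \emph{cut} frames. Once a frame is cut, its further packets are discarded. The other packets are \emph{retained}, and $\bar a_g(I)$ denotes the number of retained packets of frame $g$ in $I$. The second stage is Algorithm~\ref{alg:sfifo}. Its queue never holds more than $c$ packets when it sends, so a sampled frame succeeds unless it is cut or evicted.

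\begin{algorithm}[t]
\caption{\sfifo$(p)$: slot $t$}
\label{alg:sfifo}
\begin{algorithmic}[1]
\State sample each new frame independently with probability $p$
\State enqueue the arriving retained packets of sampled frames that have never been evicted
\While{the queue holds more than $c$ packets}
\State evict a frame with the most packets in the queue, and remove all of these packets
\EndWhile
\State send the first packet in the queue, if there is one
\end{algorithmic}
\end{algorithm}

A \emph{window} is an interval of $4c$ slots that starts at a multiple of $2c$. Every slot lies in two windows, and every interval of at most $2c+1$ slots lies in some window. A feasible set has fewer than $5c$ packets in a window. A frame $f$ is \emph{$\lambda$-safe} if it is never cut and every window $V$ satisfies
\[
\sum_g\min\{\bar a_g(V),a_f(V)\}\le\lambda c .
\]
Every frame that is never cut is $4b$-safe.

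A window $V$ is \emph{heavy} for $f$ if $a_f(V)>c/2$. There are at most $4k/c$ such windows, and we denote their union by $U_f$. Let $X_f(I)$ count the retained packets in $I$ of sampled frames other than $f$. We say that $f$ is \emph{blocked} if some interval $I\subseteq U_f$ satisfies
\begin{equation}
\label{eq:blocked}
a_f(I)>c/2\quad\text{and}\quad X_f(I)>|I|+d-a_f(I).
\end{equation}
This event does not depend on whether $f$ is sampled.

\begin{lemma}
\label{lem:survive}
If $f$ is $\lambda$-safe and $p\lambda\le1/4$, then $f$ succeeds with probability at least
\[
p\,\bigl(1-112\,p\lambda k/c-\Pr[f\text{ is blocked}]\bigr).
\]
Moreover, $\Pr[f\text{ is blocked}]\le40p\lambda k$.
\end{lemma}

\begin{IEEEproof}
For a window $V$, let $Y_V$ be the sum of $\min\{\bar a_g(V),a_f(V)\}$ over the sampled frames $g\ne f$. Its mean is at most $c/4$ and its variance is at most $p\lambda c\,a_f(V)$. By Chebyshev's inequality, $\Pr[Y_V>c/2]\le16p\lambda a_f(V)/c$. These bounds sum to $32p\lambda k/c$.

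If $V$ is heavy for $f$, then $\bar a_g(V)<5c<10a_f(V)$ for all $g$. By safety, $V$ contains at most $10\lambda c$ retained packets. Thus $\E X_f(U_f)\le40p\lambda k$. This proves the last claim, since blocking requires $X_f(U_f)\ge1$. It also gives $\Pr[X_f(U_f)>c/2]\le80p\lambda k/c$.

None of these variables depends on whether $f$ is sampled. It remains to show that if all $Y_V\le c/2$ and $X_f(U_f)\le c/2$, then $f$ can be evicted only if it is blocked.

Suppose that $f$ is evicted in slot $t$, when it has $x$ packets in the queue. All queued packets arrived in $[t-d,t]$, and no frame has more than $x$ of them. For a window $V\supseteq[t-d,t]$ we get $c+1\le x+Y_V$, so $x>c/2$. Hence every such window is heavy.

Let $I=[t_1,t]$, where $t_1\le t$ is the last slot that began with an empty queue. Then $a_f(I)\ge x$. As in Lemma~\ref{lem:feasible}, $a_f(I)+X_f(I)\ge|I|+c$. So~\eqref{eq:blocked} holds, and we must show that $I\subseteq U_f$.

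Otherwise, let $t_0$ be the last slot of $I$ outside $U_f$, and let $J=[t_0+1,t]$. The interval $[t-2c,t]$ lies in a heavy window, so $|J|>2c$. The queue held at most $d$ packets when $J$ began, and it has sent $|J|-1$ packets since. Hence $a_f(J)+X_f(J)\ge|J|+1$, which gives $a_f(J)\ge|J|+1-c/2$. Let $J'$ be the first $2c$ slots of $J$. Since $f$ is feasible on its own, $a_f(J\setminus J')\le|J|-2c+d$. It follows that $a_f(J')>c/2$. A window containing $\{t_0\}\cup J'$ is then heavy, which contradicts $t_0\notin U_f$.
\end{IEEEproof}

A frame of small margin sends almost all of its packets in a short interval. The following filter enforces this shape. For a positive integer $u$, the \emph{core} of a frame consists of its packets numbered $u+1,\dots,k-u$, and may be empty. The filter \compact$(u)$ cuts a frame when a core packet arrives $u$ or more slots after its first core packet. That packet is discarded too.

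\begin{lemma}
\label{lem:compact}
Under \compact$(u)$, all but at most $2u$ retained packets of each frame lie in $u$ consecutive slots. A frame with $s(f)+\delta\le u$ is never cut.
\end{lemma}

\begin{IEEEproof}
The first claim is immediate. For the second, let $I$ attain the margin of $f$. Then $|I|+(k-a_f(I))=s(f)+k-d\le u$. So $|I|\le u$, and at most $u$ packets of $f$ lie outside $I$. In particular, the core lies in $I$.
\end{IEEEproof}

We can now deliver a fixed fraction of all frames. This is enough whenever the optimum is small compared with $W$.

\begin{lemma}
\label{lem:baseline}
If $k\le2c$, there is an algorithm $A_0$ with expected goodput $\Omega(W/\Phi)$.
\end{lemma}

\begin{IEEEproof}
Let $p=\gamma/\Phi$ for a small constant $\gamma$. Algorithm $A_0$ tosses a fair coin. On heads it runs \sfifo$(p)$ without a filter. On tails it runs \sfifo$(p)$ behind \compact$(2\delta)$. If $\delta=0$, it always uses the first option.

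Let $S$ be the set of sampled frames. Let $D$ be the union of all intervals $I$ that contain more than $|I|/2$ packets of frames in $S$. Some subfamily of these intervals has the same union and covers each slot at most twice. Hence $|D|\le4k|S|$.

In the first option, consider the frames with $s(f)\ge\delta$. If such a frame is blocked by $I$, then
\[
X_f(I)>\max\{\delta,|I|-\delta\}\ge|I|/2 .
\]
So $I\subseteq D$, and $f$ has more than $c/2$ packets in $D$. At most $b|D|$ packets arrive in $D$. Thus at most $2b|D|/c\le16b|S|$ of these frames are blocked.

In the second option, consider the frames with $s(f)<\delta$. By Lemma~\ref{lem:compact} they are never cut, and the retained packets of any frame occupy at most $6\delta$ slots. Let $D'$ be the set of slots at distance less than $2\delta$ from a retained packet of $S$. Then $|D'|\le24\delta^2|S|$. A blocking interval with $|I|\ge2\delta$ has $X_f(I)>|I|-\delta\ge|I|/2$, so it lies in $D$. A shorter one has $X_f(I)\ge1$, so it lies in $D'$. Thus at most $2b(|D|+|D'|)/c\le96\Phi|S|$ of these frames are blocked.

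We have $\E|S|=pW$. By Lemma~\ref{lem:survive} with $\lambda=4b$, the expected goodputs of the options sum to at least $pW(1-O(\gamma))$.
\end{IEEEproof}

\subsection{The Pricing Algorithm}
\label{sec:pricing}

When the optimum is large, we need to sample at a higher rate. To allow this, we cut the frames that take part in too much congestion.

For $L>0$, the filter \price$(L)$ keeps a price for each frame, initially zero. At the end of each window $V$ that contains more than $Lc$ retained packets, it finds the real number $x>0$ with
\[
\sum_g\min\{\bar a_g(V),x\}=Lc .
\]
It adds $\min\{\bar a_g(V)/x,1\}$ to the price of each frame $g$, and cuts the frames whose price is at least $1$. Let $\mathcal O$ be an optimal set of frames.

\begin{lemma}
\label{lem:price}
Under \price$(L)$, all but at most $15W/L$ frames of $\mathcal O$ are $L$-safe.
\end{lemma}

\begin{IEEEproof}
Suppose that the price of $f$ stays below $1$. Then every window either has at most $Lc$ retained packets or satisfies $a_f(V)<x$. In both cases the safety inequality holds.

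When a window is charged, prices rise by $Lc/x$ in total. The prices of frames in $\mathcal O$ rise by at most $5c/x$, which is a $5/L$ fraction of that. After the window that cuts a frame, only one more window can contain retained packets of it. Hence every price stays below $3$, and the prices in $\mathcal O$ sum to at most $15W/L$.
\end{IEEEproof}

Assume for now that $k\le2c$. Put $z(f)=s(f)+\delta+1$. By~\eqref{eq:margin},
\[
1+(d-k)^++k/b\le z(f)\le1+(d-k)^++k .
\]
The \emph{class} of $f$ is the power of two $u$ with $u/2<z(f)\le u$. The two bounds on $z(f)$ differ by a factor of at most $2^\Lambda$, and the upper one equals $c+\delta\le3c$. So there are at most $\Lambda+2$ possible classes, and each has $u<6c$. Define $\rho_u=4$ if $u\ge4\delta$, and $\rho_u=u$ otherwise. Every frame of class $u$ satisfies
\begin{equation}
\label{eq:rho}
u/\rho_u\le s(f)+1\le u .
\end{equation}

For each possible class $u$, let
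\[
L_u=\sqrt{\Phi/\rho_u},\qquad\beta_u=L_u\rho_u=\sqrt{\Phi\rho_u}.
\]
Algorithm $A_u$ passes the input through \price$(L_u)$, passes the result through \compact$(u)$, and then runs \sfifo$(p)$ with $p=1/(500\beta_u)$. It does not need to know the class of any frame. We write $G(A)$ for the expected goodput of an algorithm $A$, and $\mathcal O_u$ for the set of frames of class $u$ in $\mathcal O$.

\begin{lemma}
\label{lem:class}
If $k\le2c$, then
\[
|\mathcal O_u|\le\beta_u\bigl(105\,W/\Phi+1000\,G(A_u)\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Write $L=L_u$. The second filter cuts no frame of class $u$, and it can only reduce the other counts $\bar a_g$. So all but $15W/L$ frames of $\mathcal O_u$ are $L$-safe.

An interval of $u<6c$ slots meets at most five windows. By Lemma~\ref{lem:compact}, every frame $g$ therefore satisfies
\[
\sum_V\min\{\bar a_g(V),u\}\le4u+5u=9u .
\]
Call $V$ \emph{crowded} if $\sum_g\min\{\bar a_g(V),u\}>Lu$. At most $9W/L$ windows are crowded, and each is heavy for fewer than ten frames of $\mathcal O$. Hence all but $105W/L$ frames of $\mathcal O_u$ are $L$-safe and have no crowded heavy window.

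Let $f$ be such a frame. Let $T$ be the sum of $\min\{\bar a_g(V),u\}$ over the sampled frames $g\ne f$ and the heavy windows $V$ of $f$. There are at most eight such windows, so $\E T\le8pLu$. If $f$ is blocked, then $X_f(U_f)\ge s(f)+1$. By~\eqref{eq:rho} this implies $T\ge s(f)+1\ge u/\rho_u$. Markov's inequality bounds the probability of this event by $8pL\rho_u=8/500$.

By Lemma~\ref{lem:survive}, $f$ succeeds with probability at least $p(1-224/500-8/500)\ge p/2$. Summing over these frames and using $1/L=\beta_u/\Phi$ proves the lemma.
\end{IEEEproof}

\begin{theorem}
\label{thm:upper}
For all $k,b\ge2$ and $d\ge0$, there is a randomized algorithm with competitive ratio $O\bigl(\sqrt b\,(\Lambda+\sqrt\delta+\sqrt{\delta^3/k})\bigr)$.
\end{theorem}

\begin{IEEEproof}
Suppose that $k\le2c$. With probability $1/2$ run $A_0$. Otherwise run $A_u$, where $u$ is chosen with probability proportional to $\beta_u$. Lemmas~\ref{lem:baseline} and~\ref{lem:class} give
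\[
|\mathcal O|=O\Bigl(\sum_u\beta_u\bigl(G(A_0)+G(A_u)\bigr)\Bigr),
\]
so the ratio is $O(\sum_u\beta_u)$. The classes $u\ge4\delta$ contribute $O(\Lambda\sqrt\Phi)$. The others form a geometric series with sum $O(\sqrt{\delta\Phi})$. The ratio is therefore
\[
O\bigl(\sqrt b\,(1+\delta/\sqrt k)(\Lambda+\sqrt\delta)\bigr).
\]
If $\delta\le\sqrt k$, the term $\Lambda\delta/\sqrt k$ is at most $\Lambda$. Otherwise $\Lambda\le\log(2+k)=O(\sqrt\delta)$, and this term is $O(\sqrt{\delta^3/k})$.

Now suppose that $k>2c$. Then $\delta>k/2$, and it suffices to achieve the ratio $O(k\sqrt b)$. By Lemma~\ref{lem:survive} with $p=1/(304\lambda k)$, every $\lambda$-safe frame succeeds with probability at least $p/2$. Let $A$ use this rate with $\lambda=4b$ and no filter, so that $W=O(kb\,G(A))$. Let $A'$ use it with $\lambda=\sqrt b$ behind \price$(\sqrt b)$. By Lemma~\ref{lem:price},
\begin{align*}
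|\mathcal O|&\le15W/\sqrt b+608\,k\sqrt b\,G(A')\\
&=O\bigl(k\sqrt b\,(G(A)+G(A'))\bigr).
\end{align*}
Run each of $A$ and $A'$ with probability $1/2$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Further Algorithmic Considerations}
\label{sec:further}

\subsection{FIFO Buffers}

In the FIFO model of~\cite{kps} there are no deadlines. The algorithm may drop arriving or queued packets, and must keep the queue within its capacity.

\begin{corollary}
Theorem~\ref{thm:main} also holds for a FIFO buffer of capacity $d+1$, on inputs with burst size at most $b$ in which every frame is feasible on its own.
\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:feasible}, the two models have the same optimum. Our algorithms use only such a buffer. Conversely, every algorithm for such a buffer meets the deadlines, so our lower bounds apply to it.
\end{IEEEproof}

Wherever Theorem~\ref{thm:main} is tight, the freedom to reorder packets thus improves the randomized ratio by at most a constant factor.

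\subsection{Links Without Slack}

In online set packing~\cite{emek}, elements arrive one at a time, and each must be assigned to one of the sets that contain it. A set is gained if it receives all of its elements. Taking frames as sets and slots as elements gives our model with $d=0$, where the condition $b\ge(d+1)^4$ always holds. Theorem~\ref{thm:lower-excess} therefore yields the following.

\begin{corollary}
For all $k,b\ge2$, every randomized algorithm for unweighted online set packing, with sets of size $k$ and at most $b$ sets containing each element, has competitive ratio $\Omega(k\sqrt b)$.
\end{corollary}

Hence the algorithm of~\cite{emek} is optimal up to an absolute constant for every such pair $k,b$.

\subsection{Small Bursts}

Some condition on $b$ is necessary for tightness when $k>d$, because small bursts may prevent a frame from filling the queue. For example, let $b=2$ and $d=3k/4$. By~\eqref{eq:margin}, every frame has $s(f)\ge k/4=\delta$. The first option in the proof of Lemma~\ref{lem:baseline}, with $p=\gamma/b$, then delivers a constant fraction of all frames. The ratio is $O(1)$, although the expression in Theorem~\ref{thm:main} is $\Theta(k)$.

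\section{Conclusions and Future Work}
\label{sec:conclusions}

We have determined the randomized competitive ratio of goodput maximization with uniform slack, up to a constant factor, for $k\le d$ and for $b\ge(d+1)^4$. When bursts are this large, the useful amount of slack is the frame size. A fixed fraction less leaves the ratio of a link with no slack, and a fixed fraction more removes all dependence on $k$. Three questions remain.
\begin{enumerate}
\item What is the ratio when $k>d$ and $b<(d+1)^4$? Our upper bound holds there, but it is not always tight.
\item Do the same bounds hold when packets have different slacks, all at least $d$?
\item The pricing filter keeps state for frames that are not sampled. Can the same ratios be achieved with memory comparable to the size of the queue?
\end{enumerate}

\end{document}
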